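# Gauge penalties in optimal control: among analytic control sets, only the ball of the cost admits a closed-form control

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the interior penalty method of Malisani, Chaplais and Petit, a convex control set is penalized through a function of its gauge. The user is advised to design this function so that the stationarity condition can be solved in closed form. We determine when this is possible for control-affine dynamics, a fixed positive definite control cost $\frac12u^TRu$, and a control set of dimension at least two with real-analytic boundary. A suitable diverging penalty exists if and only if the set is $\{u^TRu\le c\}$. Here a closed form means finitely many formulas, valid for all co-states and penalty weights, built from radicals, exponentials, logarithms and quadratures. Neither the penalty nor the set is assumed to be algebraic. In particular, no such penalty works for an ellipse that is not a level set of the cost, although the unpenalized problem only requires solving a quartic. An example shows that the result fails for boundaries of class $C^{1,1}$.

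KEY WORDS: optimal control; interior methods; penalty design; gauge function; closed form; monodromy

## 1. INTRODUCTION

This paper concerns the constructive step of the interior penalty method of [1]. That method replaces a constrained optimal control problem by a family of two-point boundary value problems. At each time, the control must be recovered from the state, the co-state and the penalty weight $\epsilon$ by solving a stationarity equation.

The control penalty has the form $\gamma_u\circ G$, where $G$ is the gauge of the control set and the scalar function $\gamma_u$ is left to the user. Section 7 of [1], and Step 3 of its 'cookbook', propose to use this freedom to solve the equation explicitly. This is carried out there for a scalar control entering linearly. Since the theory of [1] covers general convex sets, it is natural to ask how far the design can be extended. Later work such as [2] keeps the stationarity equation as part of a differential-algebraic system and solves it numerically.

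For a quadratic control cost, solving the equation amounts to evaluating a proximity operator. The closest positive results are those of [3, Propositions 1–3], where the logarithmic barriers of a half-space, a slab and a Euclidean ball lead to equations of degree two or three. On the negative side, particular transcendental equations are known to have no explicit solution [4, 5]. Galois groups and algebraic degrees have been studied for geometric optimization problems [6, 7] and for polynomial systems with generic coefficients [8]. These results concern a given equation or a generic one. They do not settle a design question, in which the set and the cost are fixed and an arbitrary function may then be tailored to them. We answer this question for every convex body with analytic boundary.

The proof borrows three classical ideas. The first is Liouville's variation of the last transcendental in a formula [9]. The second is the study of a monodromy group through double transitivity and simple branching [10]. The third is Zariski's use of the fact that elements of a solvable primitive group have few fixed points [11].

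Section 2 states the problem and the result. Section 3 reduces the stationarity equation to the intersection of two plane curves, one attached to the penalty and one to the set. Section 4 shows that a closed form forces both curves to be algebraic. Section 5 studies the curve of the set, and Section 6 proves that the intersection is not solvable. Section 7 shows by examples where the obstruction stops, and Section 8 concludes. Three classical lemmas are proved in the Appendix.

## 2. NOTATIONS, PROBLEM STATEMENT, AND CONTRIBUTION

Consider dynamics $\dot x=f_0(x)+B(x)u$ and a running cost $\ell_0(x)+\frac12u^TRu$, where $R$ is a fixed symmetric positive definite matrix. The control is constrained to a set $\mathcal C\subset\mathbb R^m$.

**Assumption 1 (Control set).** We have $m\ge2$. The set $\mathcal C$ is compact and convex, contains $0$ in its interior, and is bounded by a real-analytic hypersurface.

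Its gauge $G(u)=\inf\{\lambda\ge0: u\in\lambda\mathcal C\}$ is then real-analytic away from $0$. The penalties are those allowed by [1, Assumption 4].

**Assumption 2 (Control penalty).** The function $\gamma_u$ is continuously differentiable and strictly convex on $[0,1)$, and tends to $+\infty$ at $1$. It satisfies $\gamma_u(0)=\gamma_u'(0)=0$, and $\gamma_u'$ is Lipschitz near $0$.

Write $h=\gamma_u'$ and $q=-B(x)^Tp$, where $p$ is the co-state. The vector $q$ ranges over $\mathbb R^m$ when $B(x)$ has rank $m$. State penalties do not involve $u$, so the stationarity equation [1, (39)] reads

$$Ru+\epsilon\,h(G(u))\,\nabla G(u)=q .\tag{1}$$

By strict convexity, it has a unique solution $u(q,\epsilon)$ in the interior of $\mathcal C$, which is continuous in $(q,\epsilon)$. We set $r=G(u)$. The unconstrained variable $\nu$ of [1, (29)] satisfies $r=\tanh\|\nu\|$.

**Definition 1 (Closed form).** An analytic germ in two variables $(\tau,\epsilon)$ is *explicit* if its components belong to the last field of a tower
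$$\mathbb C(\tau,\epsilon)=K_0\subset\dots\subset K_L,\qquad K_i=K_{i-1}(\theta_i),$$
of fields of meromorphic germs, where $d\theta_i$ or $d\theta_i/\theta_i$ has coefficients in $K_{i-1}$.

A function $F(q,\epsilon)$ *has a closed form* if the following holds for every $v\ne0$. The germs of $F(\tau v,\epsilon)$ are explicit on a dense open subset of $(0,\infty)^2$, and they fall into finitely many classes under analytic continuation.

Explicit germs are those representable by quadratures [12]. They include everything built from arithmetic operations, radicals, exponentials, logarithms, trigonometric functions and their inverses, and primitives. The definition allows finitely many cases, and it lets the formulas and their constants depend arbitrarily on the direction $v$.

### 2.1. Summary of the contribution

**Theorem 1 (Control sets admitting a closed form).** *Under Assumption 1, the following are equivalent.*

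*(a) For some penalty satisfying Assumption 2, at least one of $u$, $\nu$, $r$ has a closed form.*

*(b) $\mathcal C=\{u: u^TRu\le c\}$ for some $c>0$.*

The substitution $u\mapsto R^{1/2}u$, $q\mapsto R^{-1/2}q$ preserves $r$, so we take $R=I$ from now on. A dilation of $\mathcal C$ only rescales $u$, $q$ and $\epsilon$.

That (b) implies (a) is known [3]. For the unit ball and $\gamma_u(r)=-\frac12\log(1-r^2)$, one has $u=rq/|q|$, where $r$ solves the cubic $(|q|-r)(1-r^2)=\epsilon r$. Sections 3–6 prove the converse.

## 3. REDUCTION TO THE INTERSECTION OF TWO CURVES

For $v\neq0$ and $a>0$, consider the system

$$z+b\,\nabla G(z)=v,\qquad G(z)=a\tag{2}$$

in the unknowns $(z,b)$. It describes the normals drawn from $v$ to the boundary of $a\mathcal C$.

When $0<a\le G(v)$, there is exactly one solution with $b\ge0$, and $z$ is the projection of $v$ on $a\mathcal C$. We call it the *principal solution* and write $b=\beta(v,a)$. Since $I+b\nabla^2G$ is positive definite for $b\ge0$, the implicit function theorem shows that this solution is real-analytic, up to and including $a=G(v)$. We have $\beta>0$ for $a<G(v)$, and $\beta(v,G(v))=0$. The function $\beta$ is the counterpart of the Pareto curve of [13].

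Along any analytic family of solutions of (2), the function $D=\frac12|v-z|^2$ satisfies

$$dD=(v-z)\cdot dv-b\,da,\qquad\text{whence}\qquad \partial_az=\nabla_vb,\quad (v-z)\cdot\partial_az=b .\tag{3}$$

Fix a point $w_0\in\partial\mathcal C$ of maximal norm. Then $\nabla G(w_0)=w_0/|w_0|^2$, so

$$\beta(w_0,a)=|w_0|^2(1-a).\tag{4}$$

Now let $q=\tau v$. Dividing (1) by $\tau$ shows that $a=r/\tau$ and $b=\epsilon h(r)/\tau$ satisfy $b=\beta(v,a)$. In the group $\mathbb T=(\mathbb C^*)^2$, with componentwise multiplication, this reads

$$\xi/\eta=t,\qquad \xi=(a,\beta(v,a)),\quad \eta=(r,h(r)),\quad t=(1/\tau,\epsilon/\tau).\tag{5}$$

Every pair $a\in(0,G(v))$, $r\in(0,1)$ arises from some $(\tau,\epsilon)$. Wherever $r$ is analytic in $t$, so are $\xi$ and $\eta$. Each has rank at most one, because its real values lie on a graph. Since $t$ has rank two, each has rank exactly one.

**Proposition 1 (Explicitness of the intersection).** *Suppose that $u$, $\nu$ or $r$ has a closed form. For every $v\ne0$, the germs of $(\xi,\eta)$ are explicit on a dense open set. For $v=w_0$, they fall into finitely many classes.*

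*Proof.* If $\nu$ has a closed form, so does $r=\tanh\|\nu\|$. If a germ of $u$ is explicit, so is that of $r$, because
$$d\log r=\frac{(q-u)\cdot du}{(q-u)\cdot u}.$$

Suppose that a germ of $r$ is explicit, and put $\lambda=a\,\partial_a\beta/\beta$. The relation $\epsilon h=\tau\beta(v,r/\tau)$ shows that $r_\epsilon\not\equiv0$ and that
$$d\log h=\lambda\,d\log r+(1-\lambda)\,d\log\tau-d\log\epsilon .$$
From $dr\wedge dh=0$ we obtain $\lambda=1+\tau r_\tau/(\epsilon r_\epsilon)$. Since $d\log b=\lambda\,d\log a$, the germ of $b$ is explicit, and hence so are $\xi$ and $\eta$.

For $v=w_0$ we have $u=rw_0$, and by (4) the pair $(\xi,\eta)$ is a rational function of $(r,\tau,\epsilon)$. This gives the last assertion. □

## 4. ELIMINATION OF THE TRANSCENDENTAL CASES

Call an irreducible algebraic curve in $\mathbb T$ *monomial* if $\xi_1^i\xi_2^l$ is constant on it for some integers $(i,l)\ne(0,0)$. A non-monomial curve has a finite stabilizer in $\mathbb T$. Its *slope* $d\log\xi_1/d\log\xi_2$ is nonconstant, since a constant slope would be rational, as residues show.

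### 4.1. Intersection with a moving algebraic curve

**Proposition 2 (Explicit intersections are algebraic).** *Let $A\subset\mathbb T$ be an irreducible non-monomial curve. Let $\xi(t)$ be an explicit germ with values in $A$, such that $\eta=\xi/t$ has rank one. Then $\xi$ and $\eta$ are algebraic, and $\eta$ takes its values in an irreducible algebraic curve.*

*Proof.* Suppose that $\xi$ is not algebraic. Lemma A2 provides a holomorphic family $\xi(t,c)$ near a point $(t^1,0)$, with $\xi(t,0)=\xi(t)$ and $\partial_c\xi\ne0$. This family is algebraic in $c$ and lies in $A$, and $\eta=\xi(t,c)/t$ has rank at most one in $t$.

Choose $t^1$ so that $A$ is smooth at $\xi(t^1,0)$. One of the two coordinates, say $s$, parametrizes $A$ there as $\alpha(s)$. Thus $\xi=\alpha(s(t,c))$ with $\partial_cs\ne0$.

The map $(t,c)\mapsto(\eta,s)$ is locally invertible, since $(\eta,s)$ determines $t$ and $\partial_cs\neq0$. At fixed $c$,
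$$d\log\eta=(\log\alpha)'(s)\,ds-d\log t .$$
This linear map of $d\log t$ is singular. Hence the vector $d\log t=(\log\alpha)'(s)$ gives $ds=1$ and $d\eta=0$. In the coordinates $(\eta,s)$, the function $c$ therefore depends on $\eta$ alone.

For each $t$, the function $s\mapsto c(\alpha(s)/t)$ is the inverse of the algebraic function $s(t,\cdot)$. So $c(\eta)$ is algebraic along each nearby translate $A/t$.

Because the slope of $A$ is nonconstant, two such translates cross transversally at the base point. Move each of them by a coordinate subgroup transverse to it. This gives algebraic local coordinates whose coordinate lines are arcs of translates of $A$. A holomorphic function that is algebraic in each variable separately is algebraic [14, Chapter IX]. Hence $c(\eta)$ is algebraic.

Now $s(t,0)$ is a simple root of $c(\alpha(s)/t)=0$, so it is algebraic, a contradiction. Finally, the two components of an algebraic germ of rank one are algebraically dependent. □

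### 4.2. First main result

**Theorem 2 (Algebraicity of both curves).** *Under Assumptions 1 and 2, suppose that $u$, $\nu$ or $r$ has a closed form.*

*(a) The graph of $h$ over some interval $(r_1,1)$ lies on an irreducible algebraic curve $Y$. As $r\uparrow1$, we have $h(r)\sim c_0(1-r)^{-k_0}$ with $c_0>0$ and $k_0\ge1$.*

*(b) For every $v\neq0$, the graph of $\beta(v,\cdot)$ lies on an irreducible algebraic curve $X_v$.*

*(c) For every $v\ne0$, the map $\pi:X_v\times Y\to\mathbb T$, $(\xi,\eta)\mapsto\xi/\eta$, has a solvable monodromy group.*

*Proof.* Take $v=w_0$, and apply Proposition 2 to the line (4). Polynomial identities persist under analytic continuation. By Proposition 1, finitely many algebraic curves therefore contain a dense part of the graph of $h$, and hence the whole graph.

These curves have finitely many singular points, vertical tangents and mutual intersections. Near $r=1$, the continuous function $h$ thus follows one branch of one curve $Y$, and it has a Puiseux expansion. Since $\int^1h=+\infty$, the leading exponent satisfies $k_0\ge1$. This proves (a), and shows that $Y$ is not monomial.

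For any $v$, the condition $r>r_1$ defines a nonempty open set of parameters. Choose an explicit germ of $(\xi,\eta)$ there. Apply Proposition 2 to $Y$, with $\xi,\eta$ exchanged and $t$ inverted. This gives (b), and shows that the germ is algebraic. Its components generate the function field of $X_v\times Y$ over $\mathbb C(t)$, so Lemma A1 gives (c). □

The curve $X_v$ is not monomial either, because $b$ vanishes at $a=G(v)\ne0$. Until the end of Section 6 we assume conclusions (a) and (b), and we suppose that $\mathcal C$ is not a ball centered at $0$. We shall contradict (c).

## 5. GEOMETRY OF THE CURVE OF THE CONTROL SET

From now on, curves in $\mathbb T$ are replaced by their normalizations, and zeros and poles are counted on their smooth compactifications. For $X=X_v$ we use four integers:

- $n_X$ is the degree of the function $a$ on $X$;
- $n_Y$ is the degree of the function $r$ on $Y$;
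- $Z$ is the number of zeros of $b$, with multiplicity, at points where $a\in\mathbb C^*$;
- $P$ is the number of poles of $h$, with multiplicity, at points where $r\in\mathbb C^*$.

### 5.1. A lower bound on the degree

**Proposition 3 (Four branches).** *If $\mathcal C$ is not a Euclidean ball, then $n_{X_v}\ge4$ for a dense set of $v$.*

*Proof.* We show that all the real normals from $v$ lie on the single curve $X_v$, and that they give distinct branches.

*Step 1: an equation depending analytically on $v$.* Let $E_{d,n}$ be the set of $v\neq0$ for which the functions $a^i\beta(v,a)^l$, with $0\le i\le d$ and $0\le l\le n$, are linearly dependent. Form the matrix whose columns are their Taylor coefficients at $a=G(v)/2$. Its entries are analytic in $v$, and $E_{d,n}$ is defined by the vanishing of its maximal minors. As $\mathbb R^m\setminus\{0\}$ is connected, $E_{d,n}$ is either the whole space or closed and nowhere dense.

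By Baire's theorem, some $E_{d,n}$ is the whole space. Choose such a pair with $n$ minimal, and then $d$ minimal. Outside the union of the nowhere dense sets $E_{d',n'}$, the irreducible equation of $X_v$ has bidegree exactly $(d,n)$, and the matrix has a one-dimensional kernel.

Cofactors of suitable rows now give a polynomial $\Pi(v;a,b)$ in $(a,b)$ whose coefficients are analytic on $\mathbb R^m\setminus\{0\}$. It is the irreducible equation of $X_v$ for all $v$ in a dense set $\mathcal V$, on which $n_{X_v}=n$. By continuity, $\Pi(v;a,\beta(v,a))=0$ for every $v$.

*Step 2: every real normal satisfies this equation.* Let $w\in\partial\mathcal C$. For $a,b>0$, the pair $(aw,b)$ is a principal solution, so

$$\Pi\big(aw+b\nabla G(w);\,a,b\big)=0 .\tag{6}$$

If $w$ and $\nabla G(w)$ are independent, the left side is analytic on the connected set $\mathbb R^2\setminus\{0\}$, so it vanishes there. Such $w$ are dense, because $|w|$ is analytic and nonconstant on the connected boundary. Hence $\Pi(v;a,b)=0$ for every real solution of (2).

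*Step 3: distinct normals give distinct branches.* By Lemma A3, system (2) has four distinct analytic solutions $(z_i,b_i)$ on a product neighborhood of some point $(v^1,1)$. Suppose that two of them satisfy $b_1\equiv b_2$.

By (3), the function $\Delta=D_1-D_2$ and the vector $\omega=z_1-z_2=-\nabla_v\Delta$ do not depend on $a$. Each $D_i$ is homogeneous of degree two in $(v,a)$, so Euler's identity gives

$$\omega\cdot v=-2\Delta .\tag{7}$$

Subtract the last identity of (3) for the two solutions. Since $\partial_az_1=\partial_az_2=\nabla_vb_1$, we get $\omega\cdot\nabla_vb_1=0$.

Fix $v\in\mathcal V$ near $v^1$. Differentiating $\Pi(v;a,b_1)=0$ in $v$ shows that the polynomial $\omega\cdot\nabla_v\Pi(v;a,b)$ vanishes on an arc of $X_v$. It therefore vanishes on all of $X_v$, and in particular on the principal arc. There $\partial_b\Pi\not\equiv0$, so
$$\omega\cdot\partial_az=\omega\cdot\nabla_v\beta=0$$
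for the principal solution $z$. As $a$ runs from $0$ to $G(v)$, this solution runs from $0$ to $v$. Hence $\omega\cdot v=0$.

By (7) and density, $\Delta\equiv0$. Then $\omega=0$, which is a contradiction. The four functions $b_i$ are thus distinct roots of $\Pi$, and $n\ge4$. □

A ball has only two normals through a general point, and needs a separate computation.

**Proposition 4 (Off-center balls).** *Let $\mathcal C$ be a ball with center $c\ne0$, and let $S\subset\mathbb C$ be finite. For a dense set of $v$, the following hold. We have $Z=4$, the four zeros are simple, and $a$ is a local coordinate at each. At the three zeros other than the principal one, $a/G(v)\notin S$.*

*Proof.* By scaling, take the radius and $|v|$ equal to one. Put $\kappa=|c|^2\in(0,1)$ and $\mu=v\cdot c$, and assume $\mu^2<\kappa$. Let
$$\rho^2=|v-ac|^2=1-2\mu a+\kappa a^2 .$$
Then $D=\frac12(\rho-a)^2$, and
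$$b=(\rho-a)(\rho-\kappa a+\mu)/\rho .$$
This function has simple poles at the branch points $\rho=0$, so it is not rational in $a$. Thus $X_v$ is birational to the conic in $(a,\rho)$.

The two factors of the numerator vanish respectively at
$$a=\frac{-\mu\pm\sqrt{\mu^2+1-\kappa}}{1-\kappa},\qquad a=\frac1\kappa\Big(\mu\pm i\sqrt{\frac{\kappa-\mu^2}{1-\kappa}}\Big).$$
These four values are distinct and nonzero, and $\rho\neq0$ at each. The positive one is $G(v)$. The quotients of the other three by it are nonconstant algebraic functions of $\mu$, so they avoid $S$ for all but finitely many $\mu$. □

### 5.2. Loops near the farthest point

The map $(\eta,\eta')\mapsto\eta/\eta'$ from $Y\times Y$ to $\mathbb T$ is dominant, because $Y$ has nonconstant slope. Fix a nonempty Zariski open set $\mathbb T_Y\subset\mathbb T$ over which it is a finite unramified covering. This covering is connected, since $Y\times Y$ is irreducible.

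**Proposition 5 (Surjectivity on loops).** *Let $O_v=\{(\xi,\xi')\in X_v\times X_v:\ \xi/\xi'\in\mathbb T_Y\}$. For $v$ close to $w_0$, the map $(\xi,\xi')\mapsto\xi/\xi'$ induces a surjection $\pi_1(O_v)\to\pi_1(\mathbb T_Y)$.*

*Proof.* For $v=w_0$, by (4), the map is
$$(a,a')\mapsto(\delta_1,\delta_2)=\Big(\frac a{a'},\frac{1-a}{1-a'}\Big).$$
It is birational, with $a'=(1-\delta_2)/(\delta_1-\delta_2)$.

To follow this line when $v$ moves, write (2) as
$$aw+b\nabla G(w)=v,\qquad G(w)=1,$$
with $G$ extended holomorphically near $w_0$. For $v=w_0$ and any complex $a$, a solution is $w=w_0$, $b=|w_0|^2(1-a)$.

The symmetric matrix $H=\nabla^2G(w_0)$ annihilates $w_0$. Hence the linearized system in $(w,b)$ is invertible exactly when $aI+bH$ is invertible on $w_0^\perp$. This holds at $a=1$, and therefore outside a finite set $E\subset\mathbb C$.

The group $\pi_1(\mathbb T_Y)$ is finitely generated, and loops can be moved off any proper algebraic subset. By birationality, it is generated by the images of finitely many loops $(a,a')$ in $(\mathbb C\setminus E)^2$ with a common base point. Choose a connected open set $\Omega$, relatively compact in $\mathbb C\setminus E$, that contains $1$ and both projections of these loops.

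For $v$ near $w_0$, the implicit function theorem gives a single-valued holomorphic function $b_v$ on $\Omega$, uniformly close to $|w_0|^2(1-a)$. It agrees with $\beta(v,\cdot)$ on a real interval, so its graph lies on $X_v$. The chosen loops thus give loops in $O_v$. Their images are uniformly close to the original images, and so they still generate $\pi_1(\mathbb T_Y)$. □

## 6. MONODROMY OF THE STATIONARITY EQUATION

Let $X=X_v$, and let $N$ be the degree of $\pi:X\times Y\to\mathbb T$. Let $\Sigma$ be the finite subgroup of $\mathbb T$ that stabilizes both curves. It acts freely on $X\times Y$ by $(\xi,\eta)\mapsto(\delta\xi,\delta\eta)$ and preserves $\pi$. Its orbits split a general fiber into *blocks* of equal size, which the monodromy group permutes.

### 6.1. Double transitivity

**Proposition 6 (Action on the blocks).** *For $v$ close to $w_0$, the monodromy group is transitive on ordered pairs of distinct blocks.*

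*Proof.* The orbits on ordered pairs of sheets correspond to the irreducible components of
$$\{\xi/\eta=\xi'/\eta'\}=\{\xi/\xi'=\eta/\eta'\}$$
that dominate $\mathbb T$ through $\pi$. Each is a surface dominating $X\times Y$. Consider the function $\delta=\xi/\xi'$ on one of them.

If $\delta$ is constant, it stabilizes both curves, and the two sheets belong to the same block.

If the image of $\delta$ is a curve, then $\xi$ or $\eta$ is nonconstant on its general fiber. Infinitely many values of $\delta$ then stabilize $X$ or $Y$, which is impossible.

If $\delta$ is dominant, a dense part of the component lies in the pullback to $O_v$ of the covering of $\mathbb T_Y$. By Proposition 5, this pullback is connected. It is also smooth, hence irreducible. So there is at most one component of this kind. □

### 6.2. A permutation with many fixed points

**Proposition 7 (Lower bound on the number of sheets).** *We have $N\ge n_XP+n_YZ$.*

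*Proof.* Fix a general $t_1$. Then $N$ is the degree of the function $t_2=b/h$ on the normalization of the compact curve $\{a=t_1r\}$.

Above a zero of $b$ counted in $Z$, this curve has $n_Y$ points. At each of them, $r$ is unramified on $Y$ and $h$ is finite and nonzero. So $t_2$ vanishes there to the same order as $b$. These points contribute $n_YZ$ zeros of $t_2$. In the same way, the poles counted in $P$ contribute $n_XP$ further zeros. □

**Proposition 8 (An extremal branch curve).** *The monodromy group contains a product of $j$ disjoint transpositions that acts nontrivially on the blocks, with*
$$1\le j\le\min(P,Z).$$
*Let $S$ be the set of quotients of values of $r$ at the poles counted in $P$. If $X$ satisfies the conclusions of Proposition 4 for this $S$, one can take $j=1$.*

*Proof.* Write $\sigma_X=d\log a/d\log b$ and $\sigma_Y=d\log r/d\log h$. The Jacobian of $\pi$ is given by

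$$d\log t_1\wedge d\log t_2=(\sigma_Y-\sigma_X)\,d\log b\wedge d\log h .\tag{8}$$

*Step 1: choice of the branch curve.* Consider the solutions of $\sigma_X(\xi)=\sigma$ as Puiseux series in $\sigma\to0$. Each is centered at a zero of $\sigma_X$. At such a point $a\in\mathbb C^*$, since logarithmic differentials have at most simple poles.

The valuations of $b$ along the solutions with a given center add up to the order of $b$ at that center. Hence the positive valuations add up to at most $Z$. Let $e$ be the largest valuation. At the principal zero $a=G(v)$, the slope is a local coordinate, so $e\ge1$. Thus at most $Z$ solutions have valuation $e$.

Likewise, let $k$ be the largest valuation of $1/h$ along the solutions of $\sigma_Y(\eta)=\sigma$. On the branch of Theorem 2(a), we have $\sigma_Y\sim(1-r)/k_0$. So $k\ge k_0\ge1$, and at most $P$ solutions have valuation $k$.

Choose solutions $\xi(\sigma)$ and $\eta(\sigma)$ attaining $e$ and $k$, and put $t(\sigma)=\xi/\eta$. The valuation of $t_2$ is $e+k>0$, so $t(\sigma)$ traces an irreducible algebraic curve $\mathcal B$. Both $d\log\xi$ and $d\log\eta$ are proportional to $(\sigma,1)$. Hence $\mathcal B$ has slope $\sigma$ at $t(\sigma)$, and it is not monomial.

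*Step 2: no sheet escapes over a general point of $\mathcal B$.* Suppose that $\xi_i/\eta_i\to t\in\mathbb T$ while $(\xi_i,\eta_i)$ leaves every compact subset of $X\times Y$. Along a subsequence, $\xi_i$ and $\eta_i$ tend to punctures $\xi_\infty$ and $\eta_\infty$ of the two curves.

For each puncture $\xi_\infty$, fix a nontrivial monomial $\chi$ that is finite and nonzero there. Then $\chi(t)=\chi(\xi_\infty)/\chi(\eta_\infty)$. So $t$ lies on one of finitely many monomial curves. Moreover, $\pi$ has an infinite fiber only when $X=tY$, which happens for finitely many $t$. Hence $\pi$ is finite near a general point of $\mathcal B$.

*Step 3: the ramified sheets.* Let $(\xi',\eta')$ be any preimage of $t(\sigma)$, viewed as a pair of Puiseux series. If $\xi'$ were constant, then $\eta'=\xi'/t$ would have slope $\sigma$, and $1/h(\eta')$ would have valuation $e+k>k$. This is impossible. For the same reason, $\eta'$ is not constant.

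By (8), this preimage is therefore ramified exactly when $\sigma_X(\xi')=\sigma_Y(\eta')$. For small $\sigma\ne0$, the Jacobian then vanishes to first order, since $d\sigma_X\neq0$ at $\xi'$. The ramification index is two. A small loop around $\mathcal B$ thus acts as a product of $j\ge1$ disjoint transpositions, one for each ramified preimage.

At a ramified preimage, the common slope is that of $\mathcal B$, namely $\sigma$. The valuations of $b(\xi')$ and $1/h(\eta')$ are at most $e$ and $k$, and their sum is $e+k$. They are therefore equal to $e$ and $k$. Since each of $\xi',\eta'$ determines the other, $j\le\min(P,Z)$.

Two exchanged sheets tend to the same point of $X\times Y$. As $\Sigma$ acts freely, they lie in different blocks.

Finally, in the situation of Proposition 4 we have $e=1$, and we choose $\xi$ centered at the principal zero. Letting $\sigma\to0$ in $a(\xi')/a(\xi)=r(\eta')/r(\eta)$ shows that $\xi'$ has the same center. Only one solution has this center, so $j=1$. □

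### 6.3. Second main result

**Theorem 3 (Unsolvability).** *Under Assumption 1, suppose that conclusions (a) and (b) of Theorem 2 hold, and that $\mathcal C$ is not a ball centered at $0$. For a dense set of $v$ in a neighborhood of $w_0$, the monodromy group of $\pi:X_v\times Y\to\mathbb T$ is not solvable.*

*Proof.* Take $v$ so close to $w_0$ that Proposition 6 applies. If $\mathcal C$ is not a ball, choose $v$ as in Proposition 3. Propositions 7 and 8 give
$$N\ge4P+Z\ge5j .$$
If $\mathcal C$ is an off-center ball, choose $v$ as in Proposition 4. Then $j=1$ and $N\ge P+Z\ge5$.

In both cases, the permutation of Proposition 8 fixes at least three fifths of the sheets. It therefore fixes at least three fifths of the blocks, but not all of them.

The action on the blocks is doubly transitive, hence primitive. By a theorem of Galois [15, Chapter 4], a solvable primitive group acts by affine maps on a vector space over a finite field. An affine map other than the identity fixes at most half of the points. So the group is not solvable. □

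Theorem 3 contradicts Theorem 2(c). This completes the proof of Theorem 1.

## 7. ILLUSTRATIONS: WHERE THE OBSTRUCTION STOPS

### 7.1. A control set with boundary of class $C^{1,1}$

The analyticity in Assumption 1 cannot be replaced by the differentiability required in [1].

**Proposition 9 (An exceptional set).** *Let $R=I$ and $m\ge2$. Let $\mathcal C$ be the convex hull of the two unit balls centered at $(\pm1,0,\dots,0)$. Define $\gamma_u$ by $\gamma_u(0)=0$ and*
$$h(r)=4r\quad\text{on }[0,\tfrac12],\qquad h(r)=\frac1{1-r}\quad\text{on }[\tfrac12,1).$$
*Then Assumption 2 holds, and (1) is solvable by radicals, with finitely many cases.*

*Proof.* Assumption 2 is immediate. By symmetry of revolution we may take $m=2$, at the cost of one square root, and we may assume $q_1\ge0$. Write $u=rw$ with $w\in\partial\mathcal C$.

If $w$ lies on a flat side, then $u_1=q_1$ and $r+\epsilon h(r)=|q_2|$. If $q_2=0$, then $2r+\epsilon h(r)/2=q_1$. These equations have degree at most two.

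Otherwise, for some $s$ with $0<|s|<1$,
$$w=\frac2{1+s^2}(1,s),\qquad \nabla G(w)=\Big(\frac{1-s^2}2,\,s\Big).$$
Solving $q=rw+\epsilon h\nabla G(w)$ for the two coefficients gives
$$r=q_1-\frac{(1-s^2)q_2}{2s},\qquad \epsilon h=\frac{2(q_2-sq_1)}{s(1+s^2)} .$$
The two expressions of $h$ lead respectively to
$$q_2-sq_1=\epsilon(1+s^2)\big[2sq_1-(1-s^2)q_2\big],$$
$$(q_2-sq_1)\big[2s(1-q_1)+(1-s^2)q_2\big]=\epsilon s^2(1+s^2).$$
Both are quartics in $s$. □

### 7.2. The ellipse, with and without the gauge

Let $R=I$, and let $\mathcal C$ be bounded by a noncircular planar ellipse. The nearest boundary point $w$ to a given $q$ is found from a trigonometric polynomial of degree two, that is, from a quartic. So the unpenalized Hamiltonian is minimized in closed form. By Theorem 1, every gauge penalty satisfying Assumption 2 destroys this property.

A barrier of another form preserves it. Let $d(u)$ be the distance to the boundary, and let $\rho>0$ be smaller than every radius of curvature. Put $F=\chi\circ d$, where
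$$\chi'(s)=\min(0,\,1/\rho-1/s).$$
Since $d$ is concave and $\chi$ is convex and nonincreasing, $F$ is convex. It is also continuously differentiable, and it diverges at the boundary.

If $q\in\mathcal C$ and $d(q)\ge\rho$, the solution of $u+\epsilon\nabla F(u)=q$ is $u=q$. Otherwise write $q=w+sn$, where $n$ is the inner unit normal at $w$ and $s<\rho$. The solution is then $u=w+\ell n$, where $\ell\in(0,\rho)$ solves the quadratic equation
$$\ell+\epsilon(1/\rho-1/\ell)=s .$$
For the ellipse, the obstruction is thus due to the use of the gauge.

## 8. CONCLUSION

We have considered control-affine dynamics, a positive definite quadratic control cost, and a control set of dimension at least two with analytic boundary. In this setting, the closed-form design proposed in [1] is possible exactly when the control set is a sublevel set of the cost. For any other such set, one must solve the stationarity equation numerically or leave the class of diverging gauge penalties.

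The theorem does not cover singular matrices $R$, as in Goddard's problem, or penalties that stay bounded at the boundary. We do not know whether it extends to boundaries of class $C^2$, or how to list all the piecewise analytic exceptions.

## APPENDIX: THREE CLASSICAL LEMMAS

**Lemma A1 (Explicit algebraic germs; see [12]).** *An explicit algebraic germ has a solvable monodromy group.*

*Proof.* The monodromy group is the Galois group of the normal closure over $K_0$. If $\theta_i$ is algebraic over $K_{i-1}$, its conjugates satisfy the same differential equation. They therefore differ from it by additive or multiplicative constants. So each step of the tower is purely transcendental or cyclic.

Extending the base field along the tower gives a chain of subgroups, each normal in the previous one with cyclic quotient. The last subgroup fixes the given branch. Hence some term of the derived series fixes this branch. That term is normal in a transitive group, so it is trivial. □

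**Lemma A2 (Liouville's variation; see [9]).** *Let $\xi(t)$ be an explicit germ that is not algebraic. For any nearby $t^1$ outside a proper analytic set, there is a holomorphic family $\xi(t,c)$ near $(t^1,0)$ with these properties:*

- *$\xi(t,0)=\xi(t)$ and $\partial_c\xi(t^1,0)\ne0$;*
- *$\xi(t,c)$ is algebraic in $c$ for each $t$;*
- *each $\xi(\cdot,c)$ satisfies every polynomial differential equation over $\mathbb C(t)$ satisfied by $\xi$.*

*Proof.* Let $i\ge1$ be the least index such that $\xi$ is algebraic over $K_i$. Then $\theta=\theta_i$ is transcendental over $K=K_{i-1}$. Write $K(\theta,\xi)=K(\theta,\zeta)$, with minimal equation $Q(\theta,\zeta)=0$, and express $\xi$ as a rational function of $(\theta,\zeta)$ over $K$. Choose $t^1$ where all the functions involved are holomorphic, and where $\partial_\zeta Q$ and the denominators do not vanish.

Put $\theta_c=\theta+c$ or $\theta_c=(1+c)\theta$, according to the type of the step. Solve $Q(\theta_c,\zeta_c)=0$ by the implicit function theorem. The function $\theta_c$ is transcendental over $K$ and satisfies the same differential equation as $\theta$. Hence $(\theta,\zeta)\mapsto(\theta_c,\zeta_c)$ defines a $K$-embedding that commutes with differentiation in $t$.

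Let $\xi(t,c)$ be the image of $\xi$. It is algebraic in $c$ and satisfies the required equations. Finally, $\partial_c|_{c=0}$ is a nonzero $K$-derivation on a field of transcendence degree one over $K$. It annihilates only elements algebraic over $K$. So $\partial_c\xi(\cdot,0)\not\equiv0$, by the minimality of $i$. □

**Lemma A3 (Four normals; compare [16]).** *If $\mathcal C$ satisfies Assumption 1 and is not a ball, then for some $v\neq0$ the function $|v-w|^2$ has at least four nondegenerate critical points on $\partial\mathcal C$.*

*Proof.* By Sard's theorem, this is a Morse function for almost every $v$. Its number of critical points is then even, because $\partial\mathcal C$ is a topological sphere. It suffices to find an open set of $v$ for which some critical point is not a global extremum.

If $m\ge3$, the boundary has a non-umbilic point. On its normal, take a non-focal point $v$ beyond the first center of curvature and before the last one, which may be at infinity. This gives a nondegenerate saddle, and the saddle persists for nearby $v$.

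If $m=2$, take a point where the curvature and its derivative are both nonzero. The squared distance from its center of curvature has a cubic inflection there, at a value strictly between its extrema. For an open set of nearby $v$, this inflection splits into two critical points, and neither is a global extremum. □
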